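# Unambiguous Recursion: A Dichotomy for Deciding and Inverting Implication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton's method for inverting implication was developed for clauses which always self-resolve on the same pair of literals. This paper shows that a uniqueness condition of this kind marks the boundary of decidability in first-order clausal logic without equality. A literal is called *ambiguous* if it can be resolved with two different literals of a theory. The theory is *tame* if no ambiguous literal can be reached from a cycle of resolution steps. It is proved that implication of an arbitrary clause by a finite tame theory is decidable. The theory need not be Horn, and its terms are unrestricted.

The *shape* of a theory is what remains when all arguments are erased. For every shape which is not tame, implication by theories of that shape is shown to be undecidable. In particular, a shape with one clause is decidable exactly when each predicate symbol occurring with both signs occurs just twice. For hypotheses of this kind a terminating algorithm inverts implication completely, by reducing it to θ-subsumption of finitely many clauses. For linear recursive clauses implication is PSPACE-complete, and the number of self-resolutions required is bounded in terms of the conclusion alone.

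## 1 Introduction

Since Plotkin [19], most methods of generalising clauses have used θ-subsumption as a substitute for implication. The two differ on recursive clauses. Muggleton [13] proposed to close the gap by extracting *roots*: to generalise $D$, find a clause $C$ whose $n$th power under self-resolution θ-subsumes $D$. His algorithms construct clauses of the form

$$l \leftarrow l' \wedge B$$

in which $l$ and $l'$ are the pair resolved upon. They are non-deterministic, and he left open the choice of $n$ and the recovery of terms which disappear during resolution.

These difficulties cannot be removed for all clauses. Contrary to a claim quoted in [13], implication is undecidable even between Horn clauses [11]. The question is therefore which forms of recursion allow implication to be decided and inverted. Consider the following two forms, where the dots stand for arbitrary arguments.

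$$p(\ldots) \leftarrow p(\ldots) \wedge p(\ldots)$$

$$p(\ldots) \vee q(\ldots) \leftarrow p(\ldots) \wedge q(\ldots) \wedge r(\ldots) \wedge r(\ldots)$$

Implication by clauses of the first form is undecidable. The second form is longer, is not Horn and has two interacting recursions. Nevertheless it is shown below to be decidable. The difference is that the head of the first clause has a choice of literals to resolve with.

In this paper every such form, for any finite number of clauses, is classified as decidable or undecidable (Theorem 5). Section 4 proves the positive half by bounding the depth of the terms needed in a proof. Section 5 proves the negative half. Section 6 gives a complete inversion algorithm for all the decidable one-clause forms, and bounds $n$ for linear recursion. Background knowledge is discussed in Section 7. Logical conventions are collected in Appendix A.

## 2 Implication by small clauses

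The closest earlier results concern individual forms. Schmidt-Schauß [20] proved that implication by a clause of two literals is decidable, and that implication between arbitrary clauses is not. Marcinkowski and Pacholski [11] obtained undecidability for a Horn clause of three literals. Hanschke and Würtz [7] and Devienne, Lebègue and Routier [3] showed that satisfiability is undecidable for one binary recursive clause together with a non-ground fact and goal; see also [2]. The basic undecidable cases in Section 5 are close to these results. The contributions here are the decidable class, and the proof that every form outside it is undecidable.

The familiar decidable classes of clauses restrict variables, arities or the nesting of terms [4]. Work on generalisation has made similar restrictions. Idestam-Almquist [8] replaces implication by a decidable approximation in which instances are drawn from a fixed finite set of terms. Muggleton and Page [14] study the reduction of implication to subsumption by self-saturation. Nienhuys-Cheng and de Wolf [15] compute least generalisations under implication when one of the examples is function-free and not a tautology. No such restriction on terms is made below.

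For non-Horn clauses the powers of [13] do not account for all consequences, because input resolution is incomplete even for one premise [16]. The arguments below therefore work with ground instances.

## 3 Partners and shapes

A *literal of a theory* always means an occurrence of a literal in one of its clauses.

**Definition 1 (Partners and walks)** *Two literals of a theory $T$ are partners if they have opposite signs and their atoms, standardised apart, are unifiable. They may belong to the same clause. A literal is ambiguous if it has at least two partners.*

*Write $L \leadsto M$ if $L$ has a partner $L'$ such that $M$ is in the clause of $L'$ and $M \neq L'$. A walk is a sequence of such steps, and a cycle is a non-empty closed walk. A literal is downstream if it can be reached from a cycle in zero or more steps.*

The partner relation is essentially Kowalski's connection graph [9], and walks are the alternating paths of Plaisted and Yahya [18].

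**Definition 2 (Tame theories)** *A theory is unambiguous if none of its literals is ambiguous. It is tame if none of its downstream literals is ambiguous.*

Both properties can be tested in polynomial time.

**Definition 3 (Shapes)** *The shape of a theory is obtained by erasing the arguments of its literals, retaining repeated literals and repeated clauses. Definitions 1 and 2 apply to shapes, where any two literals with the same predicate symbol and opposite signs are partners. For a shape $S$, the problem $\mathrm{Imp}(S)$ is to decide whether $T \models D$, given a theory $T$ of shape $S$ and an arbitrary clause $D$.*

The arities and function symbols in an instance of $\mathrm{Imp}(S)$ are arbitrary. Erasing arguments can only add partners, so a theory with a tame shape is tame.

**Example 4 (Tame shapes)** The second form in Section 1 is unambiguous. The shape

$$p \leftarrow p \wedge q \wedge q, \qquad q \leftarrow r \wedge r, \qquad r$$

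is tame. The positive literals $q$ and $r$ are ambiguous, but they are not downstream. Adding a further unit clause $p$, $q$ or $r$ gives a shape which is not tame.

The main result can now be stated.

**Theorem 5 (Dichotomy)** *If the shape $S$ is tame then $\mathrm{Imp}(S)$ is decidable. Otherwise $\mathrm{Imp}(S)$ is many-one equivalent to the halting problem.*

The two halves are Theorems 11 and 16.

## 4 Bounding the depth of terms

Replace the variables of $D$ by new constants, and let $F$ be the set of complements of the resulting literals. Then $T \models D$ if and only if $T \cup F$ is unsatisfiable. It may be assumed that $F$ is consistent, since otherwise $D$ is a tautology.

Throughout this section, $d$ bounds the depth of the terms of $D$, and $n$ is the size of $T$. Ground terms are built from the symbols of $T$ and $F$ and a further constant $c$.

A set $G$ of ground literals *refutes* a literal if it contains its complement. A ground literal is *open* for $G$ if it is neither in $G$ nor refuted by $G$.

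**Lemma 6 (Minimal sets of instances)** *Let $G$ be a consistent set of ground literals such that $T \cup G$ is unsatisfiable. There is a finite set $U$ of ground instances of clauses of $T$ such that $U \cup G$ is unsatisfiable, every literal in $U$ is refuted by $G$ or open, and the complement of every open literal in $U$ also occurs in $U$.*

**Proof.** By Herbrand's theorem there is a finite $U$ for which $U \cup G$ is unsatisfiable. Choose it minimal. An instance containing a member of $G$ could be omitted. So could an instance containing an open literal whose complement does not occur, since that literal can be made true in any model of the remaining instances and $G$. ∎

### 4.1 Networks

**Definition 7 (Networks)** *A network is a finite set of nodes together with a set of undirected links. Each node $v$ has a type, a clause of $T$ determined by that type, and a ground substitution $\sigma_v$ for that clause. A link joins two pairs $(v,L)$ and $(v',L')$, where $L$ and $L'$ are literals of the respective clauses and $L\sigma_v$, $L'\sigma_{v'}$ are complementary. Two conditions are required.*

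1. *If $L\sigma_v$ is not refuted by $F$ then $(v,L)$ has at least one link.*
2. *The type and literal at one end of a link determine the type and literal at the other end.*

*An expression of a clause is one of its literals or a term occurring in it. A state of the network is a type paired with an expression of its clause.*

The next lemma is the centre of the argument. A term which does not occur in $F$ can always be followed across a link, and condition 2 says where it will arrive. Any sequence of steps which returns to the same state with the term nested more deeply could therefore be repeated for ever.

**Lemma 8 (Pruning)** *In a network with at most $N$ states, the substitutions can be replaced by ground substitutions $\sigma'_v$ so that linked literals remain complementary, literals refuted by $F$ are unchanged, and every term in the new instances has depth at most $N+d$.*

**Proof.** A *site* is a triple $(v,e,w)$, where $e$ is an expression of the clause of $v$ and $w$ is the position of a term in $e\sigma_v$. That term is the *value* of the site, and the length of $w$ is its *height*. The following *moves* may be made in either direction.

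- Between $(v,e,iw)$ and $(v,e_i,w)$, where $e_i$ is the $i$th argument of $e$.
- Between $(v,L,w)$ and $(v',L',w)$, where $(v,L)$ and $(v',L')$ are linked.

Moves preserve values. A site is *small* if its value occurs in $F$, and *large* otherwise. An *anchor* is a site $(v,e,\varepsilon)$ in which $e$ is a term other than a variable. A site is *kept* if it is small or can be reached from an anchor by moves.

*Claim: every large kept site has height less than $N$.*

Suppose that a sequence of moves leads from an anchor to a large site of height at least $N$. All sites in the sequence are large. A move changes the height by at most one, so for each $h=0,\ldots,N$ there is a last site of height $h$. Two of these $N+1$ sites have the same state. Between them the height never falls below that of the first, and moves alter only the front of a position. The two sites therefore have the forms

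$$(v,e,w) \quad\text{and}\quad (v',e,zw),$$

where $z$ is non-empty, $v$ and $v'$ have the same type, and no intervening move touches the suffix $w$.

Now repeat the intervening moves from $(v',e,zw)$, with $zw$ in the role of $w$. At each step the repetition is in the same state as the original sequence. For a move of the first kind this holds because the type determines the clause. For a move of the second kind, the current site is large, so its literal is not refuted by $F$. It has a link by condition 1, and the link leads to the required state by condition 2.

The repetition ends at a large site $(v'',e,zzw)$ in the same state again. Continuing gives sites of unbounded height, although a network has only finitely many sites. This proves the claim.

Define a term $\mathrm{cut}(v,e,w)$ by recursion on the value of the site. It is $c$ if the site is not kept. Otherwise it is

$$f(\mathrm{cut}(v,e,w1),\ldots,\mathrm{cut}(v,e,wk)),$$

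where $f$, of arity $k$, is the outermost symbol of the value. Being kept is invariant under moves, and a move remains a move when the same suffix is appended to both positions. Hence cut is invariant under moves. On a small site it equals the value.

Put $X\sigma'_v=\mathrm{cut}(v,X,\varepsilon)$ for each variable $X$. Anchors are kept, so induction on $e$ gives $e\sigma'_v=\mathrm{cut}(v,e,\varepsilon)$ for every term $e$ of the clause. Thus the $i$th argument of $L\sigma'_v$ is $\mathrm{cut}(v,L,i)$. It follows that linked literals remain complementary and that literals refuted by $F$ are unchanged. By the claim, a site of height $N$ is either small or is cut to $c$. This gives the bound on depth. ∎

### 4.2 Unambiguous theories

Let $T[h]$ be the finite set of ground instances of clauses of $T$ whose terms have depth at most $h$.

**Theorem 9 (Depth bound for unambiguous theories)** *If $T$ is unambiguous, then $T \models D$ if and only if $T[d+n]\cup F$ is unsatisfiable.*

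**Proof.** The condition is clearly sufficient. Suppose $T\models D$, and take $U$ from Lemma 6 with $G=F$. Make each member of $U$ a node, whose type is the clause it instantiates. Link every complementary pair of open literals. Condition 1 holds by Lemma 6. Condition 2 holds because linked literals are partners and partners are unique. There are at most $n$ states, so Lemma 8 gives instances $U'\subseteq T[d+n]$.

Every open atom of $U$ occurs with both signs. All its occurrences are therefore connected by links, and become the same atom in $U'$. Given a model of $U'\cup F$, assign to each open atom the truth value of its image, and make $F$ true. This would satisfy $U\cup F$. Hence $U'\cup F$ has no model. ∎

**Example 10 (A term which disappears)** The following is adapted from [8]. The clause $p(f(X),Y)\leftarrow p(Z,X)$ implies $p(f(a_1),a_2)\leftarrow p(a_3,a_4)$, by way of the atom $p(f(a_4),a_1)$. The term $f(a_4)$ does not appear in the conclusion. Theorem 9 limits how deep such terms need to be, however long the derivation is.

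### 4.3 Tame theories

In a tame theory some literals may have several partners. Condition 2 is recovered by giving each use of such a literal its own copy of the derivation behind it.

**Theorem 11 (Depth bound for tame theories)** *If $T$ is tame and $N=(n+1)^{n+1}$, then $T\models D$ if and only if $T[d+N]\cup F$ is unsatisfiable. Hence implication of a clause by a tame theory is decidable.*

**Proof.** Suppose $T\models D$. Let $G$ be the least set of ground literals which contains $F$ and is closed under the following rule. If $H$ is a literal of a clause $K$ of $T$, $H$ is not downstream, and $G$ refutes all the other literals of a ground instance $K\sigma$, then $H\sigma\in G$. Call $H$ the *head* of this application of the rule.

Every member of $G-F$ has a finite derivation tree. Read towards the root, the heads on a branch form a walk. None is downstream, so they are distinct, and a branch has at most $n$ heads.

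A set $U$ of *core* instances is now chosen.

*Case 1: $G$ refutes every literal of some ground instance.* Let $U$ consist of this instance.

*Case 2: there is no such instance.* Then $G$ is consistent. For one member of a complementary pair in $G$ would lie outside $F$, and the instance deriving it would fall under Case 1. Take $U$ from Lemma 6.

In Case 2 every open literal of $U$ instantiates a downstream literal. To see this, suppose that $H\sigma$ is open and $H$ is not downstream. Since $H\sigma\notin G$, the instance has another open literal $M\sigma$. Its complement occurs in $U$ as an instance of a partner $M'$ of $M$. Now $M'\leadsto H$, so $M'$ is not downstream either. Repeating the argument yields a cycle of literals which are not downstream, a contradiction.

Each core instance in Case 2 has an open literal. That literal and its complement both come from downstream literals. Consequently all the literals of its clause are downstream.

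*The network.* In either case, begin with the core instances as nodes, and link every complementary pair of open literals. For each occurrence of a literal which is refuted by $G$ but not by $F$, attach a fresh copy of a derivation tree for its complement. The rule applications in the tree become nodes, and each head is linked to the literal of its parent which it refutes. Condition 1 is then satisfied.

The type of a core node is its clause. If a node is attached at literal $L$ of a node of type $\tau$, its type is the sequence $\tau L$.

In Case 1 different nodes have different types and each literal has at most one link, so condition 2 holds.

In Case 2, induction down the trees shows that every literal $L$ other than a head is downstream. If it has a link, it has a unique partner $L'$. In particular, the type of an attached node determines its clause and head. If $L'$ is downstream, it cannot be a head, so the link leads to a core node, whose type is the clause of $L'$. If $L'$ is not downstream, the link leads to a node of type $\tau L$, where $\tau$ is the current type. Finally, the head of a node of type $\tau L$ is linked only to literal $L$ of a node of type $\tau$. Thus condition 2 holds here too.

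There are at most $n(1+n+\cdots+n^n)\leq N$ states. Apply Lemma 8, and suppose that the new instances and $F$ have a model. By induction up each tree, the new heads are true. The model therefore satisfies each core instance through a formerly open literal. In Case 1 there is no such literal. In Case 2, truth values can be transferred to the open atoms as in Theorem 9, giving a model of $U\cup G$. Both cases are contradictory.

The converse is immediate, and satisfiability of a finite set of ground clauses is decidable. ∎

## 5 Shapes which are not tame

In this section an instance of $\mathrm{Imp}(S)$ is presented as a theory $T$ with a finite set $F$ of ground literals, the question being whether $T\cup F$ is unsatisfiable. Four shapes are first shown to be undecidable. One of them is then found inside every shape which is not tame.

### 5.1 Four undecidable shapes

Given a term $m$, an *$m$-list* is a finite list whose elements are all ground instances of $m$. The proof below makes choices by means of repeated variables, a device familiar from simulations of machines by type inference [10].

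**Lemma 12 (A list problem)** *The halting problem reduces to the following problem: given terms $m$ and $u$, where $u$ has the form $[t|X]$, is some instance of $u$ an $m$-list?*

**Proof.** Take a two-counter machine with instructions $1,\ldots,r$, started at instruction 1 with both counters zero. The halting problem reduces to halting for such machines [12]. Use the following abbreviations, in which the variables not shown on the left are new at each use.

$$\begin{aligned}
\mathrm{zero} &= num(Y,Z,Y,W)\\
\mathrm{succ}(A) &= num(Y,Z,Z,A)\\
\mathrm{go}_j(A,B) &= [\,tab(V_1,\ldots,V_{j-1},\,st(A,B,X),\,V_{j+1},\ldots,V_r)\mid X\,]
\end{aligned}$$

Associate a term $t_j$ with instruction $j$ as follows, treating the second counter symmetrically.

| Instruction $j$ | $t_j$ |
|---|---|
| halt | $st(A,B,[\,])$ |
| increment counter 1 and go to $i$ | $st(A,B,\mathrm{go}_i(\mathrm{succ}(A),B))$ |
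| if counter 1 is zero go to $i$, else decrement it and go to $k$ | $st(num(\mathrm{go}_i(\mathrm{zero},B),\mathrm{go}_k(A,B),O,A),B,O)$ |

Standardise the $t_j$ apart. Put $m=tab(t_1,\ldots,t_r)$ and $u=\mathrm{go}_1(\mathrm{zero},\mathrm{zero})$.

A ground term *represents* 0 if it is an instance of zero. It represents $\alpha+1$ if it is an instance of $\mathrm{succ}(a)$, where $a$ represents $\alpha$. A term may represent more than one number. A ground term *encodes* the configuration $(j,\alpha,\beta)$ if it is an instance of $\mathrm{go}_j(a,b)$, where $a$ and $b$ represent $\alpha$ and $\beta$. It suffices to show that a configuration is encoded by an $m$-list exactly when the machine halts from it.

Suppose that an $m$-list with tail $x$ encodes $(j,\alpha,\beta)$ by means of $a$ and $b$. Then $st(a,b,x)$ is an instance of $t_j$. For an increment, $x$ plainly encodes the next configuration. For a test, $a=num(y,z,x,a')$, where $y$ is an instance of $\mathrm{go}_i(\mathrm{zero},b)$ and $z$ is an instance of $\mathrm{go}_k(a',b)$. If $\alpha=0$ then $x=y$. If $\alpha>0$ then $x=z$ and $a'$ represents $\alpha-1$. Again $x$ encodes the next configuration. Since the list is finite, the machine halts.

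Conversely, work backwards along a halting run. At each configuration it is enough to find representatives $a,b$ and an $m$-list $x$ such that $st(a,b,x)$ is an instance of $t_j$. The other arguments of $tab$ can then be filled with ground instances of the other terms $t_i$.

At a halt take $x=[\,]$ and any representatives. Otherwise let the $m$-list $x$ encode the next configuration by means of $a'$ and $b$.

- For an increment, $a'$ is an instance of $\mathrm{succ}(a)$ for a suitable $a$.
- For a test with $\alpha=0$, take $a=num(x,z,x,a')$, where $z$ is any ground instance of $\mathrm{go}_k(a',b)$.
- For a test with $\alpha>0$, take $a=num(y,x,x,a')$, where $y$ is any ground instance of $\mathrm{go}_i(\mathrm{zero},b)$. ∎

**Lemma 13 (Basic shapes)** *The halting problem reduces to $\mathrm{Imp}(S_i)$ for each of*

$$\begin{aligned}
S_1&=\{p\vee\neg p,\ \neg p\}, & S_2&=\{p\vee\neg p\vee\neg q,\ q,\ q\},\\
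S_3&=\{p\vee p,\ \neg p\vee\neg p\}, & S_4&=\{p\vee p,\ \neg p\vee q,\ \neg q\vee\neg q\}.
\end{aligned}$$

**Proof.** Take $m$ and $u$ from Lemma 12, sharing no variables with each other or with the variables displayed below. In each case $T\cup F$ will be unsatisfiable exactly when some instance of $u$ is an $m$-list.

For $S_1$ take $p([m|X])\leftarrow p(X)$ and $\neg p(u)$, with $F=\{p([\,])\}$.

For $S_2$ take $p(X)\leftarrow p(Y)\wedge q(X,Y)$, $q([m|Y],Y)$ and $q(stop,u)$, with $F=\{p([\,]),\neg p(stop)\}$. In these two cases the claim follows by considering the least model of the definite clauses.

For $S_3$ take $F=\{\neg p(1,0,0,[\,])\}$ and the clauses

$$p(M,[m|X],u,[m|X])\vee p(1,0,0,X), \tag{1}$$

$$\neg p(1,Z,Z,Y)\vee\neg p(0,Z_1,Z_2,Y). \tag{2}$$

Suppose that an instance $w$ of $u$ is an $m$-list, with tail $x$. Instantiate both $[m|X]$ and $u$ to $w$ in (1), once with $M=0$ and once with $M=1$. Together with (2), these instances give $p(1,0,0,x)$. Moreover, for any ground instance $m'$ of $m$, the two clauses lead from $p(1,0,0,[m'|y])$ to $p(1,0,0,y)$. Hence $F$ is contradicted.

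Suppose there is no such instance. Let $R$ be the least set containing the ground instances of $u$ and closed under removing a first element which is an instance of $m$. Then $[\,]\notin R$. Make $p(0,y,z,x)$ true exactly when $x\notin R$. Make $p(1,y,z,x)$ true exactly when $y\neq z$ or $x\in R$. Make all other atoms true. This satisfies (1), (2) and $F$.

For $S_4$, replace $p$ by $q$ in (2) and add the clause $q(X_1,\ldots,X_4)\leftarrow p(X_1,\ldots,X_4)$. ∎

### 5.2 Reducing one shape to another

**Lemma 14 (Operations on shapes)** *$\mathrm{Imp}(S')$ many-one reduces to $\mathrm{Imp}(S)$ if $S'$ is obtained from $S$ by any of the following operations.*

1. *Reversing the sign of every occurrence of a predicate symbol.*
2. *Deleting a clause.*
3. *Replacing two clauses $K_1\vee q$ and $K_2\vee\neg q$ by $K_1\vee K_2$, where $q$ has no other occurrence.*
4. *Splitting a clause $K_1\vee K_2$ into two non-empty clauses $K_1$ and $K_2$.*

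**Proof.** Given $T'$ of shape $S'$ and ground literals $F'$, an equisatisfiable pair $T,F$ is constructed with $T$ of shape $S$.

For (1), reverse the signs in $T'$ and $F'$.

For (2), replace each atom $p(t_1,\ldots,t_k)$ by $p(f_p(t_1,\ldots,t_k))$, where $f_p$ is new. Restore the missing clause with distinct new constants as its arguments. It can be satisfied independently of the rest.

For (3), rename any occurrences of $q$ in $F'$, and restore $q$ with all the variables of $K_1\vee K_2$ as its arguments. The two new clauses imply the old one. A model of the old one extends to them by interpreting $q$ as $K_2$.

For (4), let $K_1$ and $K_2$ denote the corresponding clauses of $T'$, standardised apart, and number the literals of $K_1\vee K_2$. Give every atom three further arguments, called its tag. Literal $i$ receives $(A,B,Z_i)$ if it is in $K_1$, and $(B,A,Z_i)$ if it is in $K_2$, where these variables are new. All other atoms of $T'$ and $F'$ receive $(0,1,0)$. Join $K_1$ and $K_2$ into one clause. Finally, fix a ground instance of the original $K_1\vee K_2$. For each $i$, add to the ground literals the complement of its $i$th literal, with tag $(1,0,c_i)$, where the $c_i$ are distinct constants.

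With $(A,B)=(0,1)$ the added literals refute an instance of $K_2$, so $K_1$ follows with tag $(0,1,0)$. With $(A,B)=(1,0)$, $K_2$ follows in the same way. Thus a model of $T\cup F$ gives one of $T'\cup F'$.

Conversely, take a Herbrand model of $T'\cup F'$ over the enlarged set of function symbols. Use it for all atoms whose tag begins $(0,1)$. Interpret atoms whose tag begins $(1,0)$ so as to satisfy the added literals, which is possible because the $c_i$ are distinct. Make all remaining atoms true if the first literal of $K_1$ is positive, and false otherwise. The joined clause is satisfied through $K_2$ when $(A,B)=(1,0)$, and through $K_1$ in every other case. ∎

**Lemma 15 (Finding a basic shape)** *Every shape which is not tame can be transformed into one of $S_1,\ldots,S_4$ by the operations of Lemma 14.*

**Proof.** Given disjoint groups of literals, each lying within one clause, splitting and deletion leave exactly those groups as clauses. Suitable groups will be found and then merged by operation 3. Signs can be adjusted at the end.

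In a walk, let $L'_t$ denote the partner of $L_t$ through which the walk passes to $L_{t+1}$. In a shape, literals with the same symbol and sign have the same partners, and hence the same successors. The following observation is also needed.

(∗) *If $a<b$, $L_b=L'_a$, and $L_{a+1},\ldots,L_{b-1}$ have distinct symbols, then $b>a+1$ and $L_{b-1}\leadsto L_{a+1}$.*

The inequality holds because $L_{a+1}\neq L'_a$. Both $L'_{b-1}$ and $L_{a+1}$ lie in the clause of $L_b$. They differ in sign if $b=a+2$, and in symbol otherwise. This proves (∗).

Call a cycle *bad* if an ambiguous literal can be reached from it. By assumption there is a bad cycle.

*Case 1: some bad cycle contains no ambiguous literal.* There is then a walk

$$\cdots\leadsto L_{-2}\leadsto L_{-1}\leadsto L_0$$

in which only $L_0$ is ambiguous. Let $i$ be the largest index for which $L_i$ shares its symbol with a later literal $L_j$. The symbols of $L_{i+1},\ldots,L_0$ are distinct. Discard the walk before $L_i$.

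If $L_i$ and $L_j$ have opposite signs, then $L_j=L'_i$ because $L_i$ is unambiguous. By (∗), $L_i$ can be replaced by $L_{j-1}$, and $j$ by $j-1$. So the two may be assumed to have the same sign. Then $L_j$ is unambiguous, $j<0$ and $L'_j=L'_i$. Take the groups

- $\{L'_j,L_{i+1},L_{j+1}\}$;
- $\{L'_t,L_{t+1}\}$ for $i<t<0$ and $t\neq j$;
- two singletons consisting of different partners of $L_0$.

They are disjoint, by the distinctness of the symbols. Merging on all symbols except those of $L_j$ and $L_0$ gives $S_2$.

*Case 2: every bad cycle contains an ambiguous literal.* Take a shortest bad cycle, of length $\ell$, and index it periodically. Any cycle which shares a literal with it is bad, and so has length at least $\ell$. In particular, if $a<b<a+\ell$ then $L_a$ and $L_b$ cannot agree in both symbol and sign, since $L_b\leadsto L_{a+1}$ would close a shorter cycle.

Suppose the $\ell$ symbols are distinct, and let $L_0$ be ambiguous. Take the groups $\{L'_t,L_{t+1}\}$ for $0\leq t<\ell$, and a singleton consisting of a partner of $L_0$ other than $L'_0$. Merging gives $S_1$.

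Otherwise choose $i<j<i+\ell$, with $j-i$ least, such that $L_i$ and $L_j$ share a symbol. Let $k>j$ be least such that $L_k$ shares its symbol with some $L_h$, where $i<h<k$. Then $k\leq i+\ell$, and the symbols of $L_{i+1},\ldots,L_{k-1}$ are distinct. The signs of $L_i$ and $L_j$ are opposite, as are those of $L_h$ and $L_k$. By (∗) and the minimality of $\ell$,

$$L_j\neq L'_i \quad\text{and}\quad L_k\neq L'_h. \tag{3}$$

If $h<j$, part of the walk can be followed backwards to give the cycle

$$L_{j+1}\leadsto\cdots\leadsto L_k\leadsto L'_{h-1}\leadsto\cdots\leadsto L'_i\leadsto L_{j+1}.$$

Here $L_h$ serves as a partner of $L_k$, and $L'_j$ as a partner of $L'_i$. The length is $(k-j)+(h-i)<\ell$, which is impossible. So $h\geq j$.

Take the groups $\{L'_t,L_{t+1}\}$ for $i\leq t<k$. They are disjoint by (3), the signs, and the distinctness of the symbols. Merge on all symbols except those of $L_j$ and $L_h$. The result is $S_3$ if $h=j$, and $S_4$ if $h>j$. ∎

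**Theorem 16 (Undecidability)** *If $S$ is not tame, then $\mathrm{Imp}(S)$ is many-one equivalent to the halting problem.*

**Proof.** Implication is recursively enumerable. The reduction from the halting problem follows from Lemmas 13, 14 and 15. ∎

This completes the proof of Theorem 5.

## 6 Constructing the simple implicants of a clause

**Definition 17 (Simple and linear clauses)** *A clause is simple if every predicate symbol which occurs in it with both signs occurs exactly twice. It is linear if it is a definite clause $l\leftarrow l'\wedge B$ in which $l$ and $l'$ share a predicate symbol which does not occur in $B$.*

Linear clauses are simple. The recursive clauses for *append*, *member*, *lt* and *split* in [13] are all linear.

**Corollary 18 (Dichotomy for one clause)** *Implication by a simple clause is decidable. For every one-clause shape $S$ which is not simple, $\mathrm{Imp}(S)$ is undecidable.*

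**Proof.** A simple clause is unambiguous. A one-clause shape which is not simple has an ambiguous literal $L$. Its partners lie in its own clause, so $L\leadsto L$, and the shape is not tame. ∎

### 6.1 A complete inversion algorithm

Let $D_1,\ldots,D_k$ be non-tautological clauses, with $k\geq1$. Make two ground copies of each by replacing variables with Skolem constants, using different constants in every copy. Call the copies $E_1,\ldots,E_{2k}$. Hypotheses do not contain these constants. The algorithm uses Plotkin's operation lgg (Appendix A).

**Algorithm 1 (Simple implicants)** *Carry out the following for all possible choices.*

1. *Choose, up to renaming, a Skolem-free clause $R$ consisting of one positive and one negative literal for each of zero or more predicate symbols. Each literal must have an instance in $E_1$. Choose a subset $V$ of the variables of $R$.*
2. *Choose a set $\Pi$ of signed predicate symbols from $E_1$, containing no symbol of $R$ and no symbol with both signs.*
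3. *For each $j$, choose a non-empty set $\rho_j$ of substitutions mapping $V$ to terms occurring in $E_j$. Let $I=\{(j,\sigma):\sigma\in\rho_j\}$.*
4. *Let $\theta$ map each $X\in V$ to the lgg of the family $(X\sigma)_{(j,\sigma)\in I}$.*
5. *Let $B^*$ consist of the lggs of all families $(L_{j,\sigma})_{(j,\sigma)\in I}$ in which $L_{j,\sigma}\in E_j$ and all members have the same signed symbol from $\Pi$.*
6. *Return $R\theta\cup B^*$ if it implies every $D_i$.*

**Theorem 19 (Completeness and correctness of Algorithm 1)** *Algorithm 1 terminates and returns a finite set of simple clauses. A simple clause implies all of $D_1,\ldots,D_k$ if and only if it θ-subsumes one of the returned clauses.*

**Proof.** There are finitely many choices. The restriction on $\Pi$ makes each candidate simple, so step 6 is decidable. No Skolem constant survives in an lgg, because none is shared by two copies. A clause which θ-subsumes a returned clause implies every $D_i$ by step 6.

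Conversely, let the simple clause $C$ imply every $D_i$, and let $F_j$ be the set of complements of the literals of $E_j$. Every literal $L$ of $C$ has an instance in $E_1$, as observed by Gottlob [5]. Otherwise one could satisfy $F_1$ and give all remaining atoms the truth value favoured by the sign of $L$, obtaining a model of $C$ and $F_1$.

Write $C=R\cup B$, where $R$ contains the literals whose symbols occur with both signs. Let $V$ be the set of variables common to $R$ and $B$, and let $\Pi$ be the set of signed symbols of $B$. Let $\rho_j$ consist of the restrictions to $V$ of all substitutions $\tau$ with $B\tau\subseteq E_j$.

Apply Lemma 6 to $\{C\}$ and $F_j$. Literals of $B$ have no partners, so they are refuted by $F_j$ in every instance used. Hence

$$\{R\sigma:\sigma\in\rho_j\}\cup F_j$$

is unsatisfiable. In particular $\rho_j$ is non-empty, so these are permitted choices.

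The projection onto the index $(j,\sigma)$ maps $B^*$ into $E_j$, and $R\theta$ to $R\sigma$. Therefore $R\theta\cup B^*$ and $F_j$ together imply each $R\sigma$ with $\sigma\in\rho_j$. So the candidate implies every $E_j$, and is returned.

Finally, for each index choose an extension $\tau_{j,\sigma}$ of $\sigma$ with $B\tau_{j,\sigma}\subseteq E_j$. Map each variable $X$ of $B$ to the lgg of the terms $X\tau_{j,\sigma}$. This substitution agrees with $\theta$ on $V$ and maps $B$ into $B^*$. Thus $C$ θ-subsumes the candidate. ∎

No algorithm with this property exists for the hypotheses of any other one-clause shape. Since θ-subsumption is decidable, such an algorithm would contradict Corollary 18.

### 6.2 The value of n

Muggleton identified the choice of $n$ as the main difficulty in applying his root algorithm. For linear clauses there is a bound which does not depend on the unknown root.

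**Theorem 20 (Powers of linear clauses)** *Let $D$ be a non-tautological clause of size $s$. If a linear clause $C$ implies $D$, then an $n$th power of $C$ θ-subsumes $D$ for some $n\leq 2^{O(s\log s)}$, independently of $C$. Implication of a clause by a linear clause is PSPACE-complete.*

**Proof.** Let $C$ be $l\leftarrow l'\wedge B$, and let $E$ be a Skolemised copy of $D$. By the least model property, $C\models D$ exactly when there is a *chain* of ground substitutions $\sigma_1,\ldots,\sigma_n$ such that

- $l'\sigma_i=l\sigma_{i+1}$ for $i<n$;
- $l\sigma_1$ occurs positively in $E$;
- $l'\sigma_n$ and all atoms of each $B\sigma_i$ occur negatively in $E$.

Such a chain shows that an $n$th power of $C$ θ-subsumes $D$.

Take standardised copies $l_i\leftarrow l'_i\wedge B_i$. Let $h_i$ and $b_i$ be the instances of $l_1$ and $l'_i$ under the most general unifier of the first $i-1$ equations $l'_j=l_{j+1}$. The first $i$ members of the chain show that $l\sigma_1$ is an instance of $h_i$. The last $i$ members show that $l'\sigma_n$ is an instance of $b_i$. So $h_i$ and $b_i$ have size at most $s$.

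Let $\theta$ be the most general unifier of all $n-1$ equations. The equations before the $i$th and those after it share no variables. Hence $l'_i\theta$ is the most general common instance of $b_i$ and $h_{n-i}$. With repeated subterms shared, it has $O(s)$ nodes and edges [17].

The other conditions on a chain only match atoms against atoms of $E$. They bind variables to terms of $E$, and any remaining variables may be replaced by $c$. There is therefore a chain whose intermediate atoms have shared representations of size $O(s)$, over the symbols of $E$ and $c$.

There are $2^{O(s\log s)}$ such atoms, and removing repetitions from the chain gives the bound on $n$. A chain can also be guessed one atom at a time in polynomial space. The problem is thus in PSPACE by Savitch's theorem.

Hardness is the usual simulation by a function-free rule (compare [6]). Take a deterministic machine using $k$ cells, with a unique accepting configuration distinct from its initial one. Record its state in the scanned cell. Let $C$ be

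$$p(Y_1,\ldots,Y_k)\leftarrow p(X_1,\ldots,X_k)\wedge\bigwedge_{i=1}^k next(X_{i-1},X_i,X_{i+1},Y_i),$$

where $X_0$ and $X_{k+1}$ stand for an end marker. Let $D$ have the accepting configuration as its head, and the initial configuration and the table of $next$ as its body. Then $C\models D$ exactly when the machine accepts. ∎

## 7 Background knowledge

Ground background facts can be moved into the conclusion. If $G$ is a finite set of ground literals and $\overline G$ is the set of their complements, then

$$T\cup G\models D \quad\text{if and only if}\quad T\models D\cup\overline G.$$

Any number of such facts is therefore allowed, including facts about recursive predicates.

**Corollary 21 (Finding a consistent simple clause)** *Suppose one is given a finite set $G$ of ground literals, a non-empty finite set of positive example clauses none of which follows from $G$, and a finite set of negative example clauses. It is decidable whether some simple clause, together with $G$, implies every positive example and no negative example. If so, one can be constructed.*

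**Proof.** Add $\overline G$ to every example and run Algorithm 1 on the positive ones. Any solution θ-subsumes a returned clause, which is then also a solution. It remains to test the returned clauses against the negative examples, using Theorem 9. ∎

No bound on the size of the hypothesis is assumed here.

Background rules are covered by Theorem 5. For instance, let $C$ be a linear clause for $p$. Let the background be a non-recursive definite program which does not mention $p$ and has at most one clause for each predicate, together with any finite set of ground facts. Move the facts into the conclusion. The only cycles are then the loops at the two $p$-literals of $C$. Apart from the head of $C$, only negative literals are downstream. Each downstream literal has at most one partner, so coverage of examples is decidable.

The shapes $S_1$ and $S_2$ show how little may be added. One non-ground base fact for $p$, or two non-ground facts for a predicate in its body, suffices for undecidability.

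## 8 Conclusion

Muggleton traced the gap between subsumption and implication to self-recursion. The results above identify, at the level of shapes, when recursion also destroys decidability: this happens exactly when a cycle can reach a literal with a choice of partners. For hypotheses consisting of one clause, the same condition determines whether implication can be effectively inverted by finitely many subsumption tests.

Several problems remain. The classification concerns all theories of a given shape, and an individual theory which is not tame may still be easy. The exact complexity of implication has been determined here for linear clauses, but not for all simple clauses or tame theories. Algorithm 1 is exhaustive, accommodates only ground background facts, and has not been implemented.

## Appendix

## A Logical conventions

The logic is first-order without equality. A theory is a finite collection of non-empty clauses, each universally quantified. When shapes are discussed, clauses and theories are read as lists, so that occurrences can be distinguished. For subsumption, clauses are read as sets: $C$ θ-subsumes $D$ if $C\theta\subseteq D$ for some substitution $\theta$. An $n$th power of $C$ is obtained from $C$ by $n-1$ successive resolutions with fresh copies of $C$.

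Size is the number of occurrences of predicate symbols, function symbols and variables. Variables and constants have depth 0. A position is a word of argument numbers, with $\varepsilon$ denoting the root. A term occurs in a clause if it is a subterm of one of its arguments. Lists are written as in Prolog.

The *lgg* [19] of a non-empty finite family $(t_i)_{i\in I}$ of ground terms is defined recursively. If all members have the same outermost symbol, the lgg has that symbol, applied to the lggs of the corresponding arguments. Otherwise it is a new variable determined by the family, the same variable being used wherever that family arises. Literals with a common sign and predicate symbol are treated likewise. The *projection* onto $i$ replaces each new variable by the $i$th member of its family. It maps every lgg to the $i$th member of the family it generalises.

## References

[1] J.R. Büchi. Regular canonical systems. *Archiv für mathematische Logik und Grundlagenforschung*, 6:91–111, 1964.

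[2] P. Devienne, P. Lebègue, A. Parrain, J.-C. Routier, and J. Würtz. Smallest Horn clause programs. *Journal of Logic Programming*, 27(3):227–267, 1996.

[3] P. Devienne, P. Lebègue, and J.-C. Routier. The emptiness problem of one binary recursive Horn clause is undecidable. In *Proceedings of the International Logic Programming Symposium*, 1993.

[4] C. Fermüller, A. Leitsch, U. Hustadt, and T. Tammet. Resolution decision procedures. In *Handbook of Automated Reasoning*. Elsevier, 2001.

[5] G. Gottlob. Subsumption and implication. *Information Processing Letters*, 24(2):109–111, 1987.

[6] G. Gottlob and C. Papadimitriou. On the complexity of single-rule datalog queries. *Information and Computation*, 183(1):104–122, 2003.

[7] P. Hanschke and J. Würtz. Satisfiability of the smallest binary program. *Information Processing Letters*, 45(5):237–241, 1993.

[8] P. Idestam-Almquist. Generalization of clauses under implication. *Journal of Artificial Intelligence Research*, 3:467–489, 1995.

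[9] R. Kowalski. A proof procedure using connection graphs. *Journal of the ACM*, 22(4):572–595, 1975.

[10] H.G. Mairson. Deciding ML typability is complete for deterministic exponential time. In *Proceedings of the 17th Symposium on Principles of Programming Languages*, 1990.

[11] J. Marcinkowski and L. Pacholski. Undecidability of the Horn-clause implication problem. In *Proceedings of the 33rd Symposium on Foundations of Computer Science*, 1992.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] S. Muggleton. Inverting implication. In *Proceedings of the Second International Workshop on Inductive Logic Programming*, 1992.

[14] S. Muggleton and C.D. Page. Self-saturation of definite clauses. In *Proceedings of the Fourth International Workshop on Inductive Logic Programming*, 1994.

[15] S.-H. Nienhuys-Cheng and R. de Wolf. Least generalizations and greatest specializations of sets of clauses. *Journal of Artificial Intelligence Research*, 4:341–363, 1996.

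[16] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*. Springer-Verlag, 1997.

[17] M.S. Paterson and M.N. Wegman. Linear unification. *Journal of Computer and System Sciences*, 16(2):158–167, 1978.

[18] D.A. Plaisted and A. Yahya. A relevance restriction strategy for automated deduction. *Artificial Intelligence*, 144:59–93, 2003.

[19] G.D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pages 153–163. Edinburgh University Press, 1970.

[20] M. Schmidt-Schauß. Implication of clauses is undecidable. *Theoretical Computer Science*, 59:287–296, 1988.
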